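\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}
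\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Critical Relief for the 2D Tidal Dynamics System]{The Critical Bottom Relief for the Two Dimensional Tidal Dynamics System with Small Viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tidal dynamics system, bottom topography, global stability, self-sustained currents, Stokes eigenvalue}
\subjclass[2020]{35Q35, 35B35, 76U60, 86A05}

\begin{abstract}
We ask how uneven the sea bed has to be before the two dimensional tidal dynamics system can keep moving without any forcing. Fix a smooth bounded basin with first Stokes eigenvalue $\Lambda$, a constant Coriolis parameter $\beta>0$ and a reference depth $H$, and measure the relief of a depth function $h$ by $\max|h/H-1|$. We prove that, as the viscosity $\alpha$ tends to zero, the critical relief is asymptotic to $\sqrt{2\Lambda\alpha/\beta}$. For small $\alpha$ and relief below this value by a fixed factor, every unforced solution comes to rest, however steep the bottom is. More generally, every tide whose speed obeys a bound independent of $\alpha$ attracts all solutions with the same forcing and mass, and its response to a control is estimated uniformly in the time horizon. For small $\alpha$ and relief allowed above this value by a fixed factor, we construct smooth bottoms with uniformly bounded slopes over which rest is linearly unstable, and the unforced system has a nonzero steady current for every positive friction coefficient.
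\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Tides are predicted on the understanding that the forcing determines them, and that the initial state of the sea is eventually forgotten. In particular, a sea which is not forced ought to come to rest. In this article, we show that the classical tidal model of Marchuk and Kagan (\cite{MK,MK1}) can lose this property over a nearly flat bottom, and we find the relief at which this happens in the limit of small viscosity.

We use the form of the model for which optimal control problems are studied in \cite{Mo}. Let $\Omega\subset\R^2$ be a bounded connected open set with smooth boundary. The tidal flow $\bu$ and the elevation $\xi$ satisfy
\begin{equation}\label{sys}
\left\{
\begin{aligned}
\partial_t\bu+\A\bu+\B(\bu)+\nabla\xi&=\bff+\UU &&\text{in }\Omega\times(0,T),\\
\partial_t\xi+\dv(h\bu)&=0 &&\text{in }\Omega\times(0,T),\\
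\bu&=\mathbf{0} &&\text{on }\partial\Omega\times(0,T),\\
\bu(0)=\bu_0,\quad \xi(0)&=\xi_0 &&\text{in }\Omega,
\end{aligned}
\right.
\end{equation}
where
\begin{equation*}
\A\bu=-\alpha\Delta\bu+\beta J\bu,\qquad J\bu=(-u_2,u_1),\qquad \B(\bu)=\frac{r}{h}|\bu+\bw^0|(\bu+\bw^0).
\end{equation*}
The constants $\alpha>0$, $\beta>0$ and $r\geq0$ are the horizontal viscosity, the Coriolis parameter and the bottom friction factor. The field $\bw^0$ extends the velocity prescribed on the boundary, $\bff$ is the forcing and $\UU$ is a control. The depth $h\in\mathrm{C}^1(\overline\Omega)$ is positive, and $M:=\max|\nabla h|$. We call the system \emph{unforced} if $\bff=\UU=\bw^0=\mathbf{0}$. In that case, its energy balance is
\begin{equation}\label{balance}
\frac12\frac{\mathrm{d}}{\mathrm{d}t}\int_\Omega\big(h|\bu|^2+\xi^2\big)\dd x+\int_\Omega\big(\alpha h|\nabla\bu|^2+r|\bu|^3\big)\dd x=-\alpha\int_\Omega\big((\nabla h\cdot\nabla)\bu\big)\cdot\bu\dd x.
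\end{equation}
The right hand side can be absorbed when $M/\min h$ is small. For general depths, the estimates in \cite{Mo} for the state, the linearized state and the adjoint state all contain a factor which is exponential in $T$. This leads us to ask whether such growth really occurs, and how large a departure from a flat bottom it requires.

Let us fix $\Omega$, $\beta$, $r$ and a reference depth $H>0$. We define the \emph{relief} of $h$ and the \emph{critical relief} by
\begin{equation}\label{crit}
\begin{aligned}
\varepsilon(h)&:=\max_{\overline\Omega}|h/H-1|,\\
\varepsilon_*(\alpha)&:=\inf\big\{\varepsilon(h):\ \|\bu(t)\|_{\LL^2}\not\to0\text{ as }t\to\infty\text{ for some unforced solution}\big\}.
\end{aligned}
\end{equation}
Our main conclusion is that, with $\Lambda$ the first Dirichlet eigenvalue of the Stokes operator in $\Omega$,
\begin{equation}\label{law}
\varepsilon_*(\alpha)=(1+o(1))\sqrt{\frac{2\Lambda\alpha}{\beta}}\quad\text{as }\alpha\to0.
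\end{equation}
The lower bound holds for initial data of any size and needs no restriction on $M$. It extends to forced tides for which $r$ times the speed is below a constant independent of $\alpha$. The upper bound is attained by corrugated bottoms whose slopes stay bounded as $\alpha\to0$.

The constant in \eqref{law} has the following heuristic explanation. Fine ridges of relief $\varepsilon$ with unit normal $\be$ act on a large scale current like the anisotropic depth $H(I-\varepsilon^2\be\otimes\be)$. With respect to the associated energy, the Coriolis force does work at the rate $\beta\varepsilon^2(\be\cdot\bu)(\be\cdot J\bu)$ per unit depth. This is at most $\frac12\beta\varepsilon^2|\bu|^2$, with equality when the current crosses the ridges at $45^\circ$ in the appropriate sense. A geostrophic current loses at least $\alpha\Lambda\|\bu\|^2_{\LL^2}$ to viscosity, and the two rates balance at \eqref{law}. Most of the paper is spent in proving that gravity waves, coastal boundary layers, other shapes of the bottom and the nonlinear friction cannot lower this value.

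We now turn to the earlier literature. Global weak solvability of \eqref{sys} is treated in \cite{MK,MK1,Manna}. The author in \cite{Go} obtained periodic solutions for small friction, under a condition on the depth. Existence, uniqueness and Lyapunov stability of stationary solutions are studied in \cite{Mo1}; Theorem \ref{unstable} below shows that uniqueness cannot hold without a restriction on the depth. The stationary problem is related to the Stokes problem with varying density, which is solved in \cite{CMO} when the relative gradient of the density is small. For tidal models with bottom drag and no horizontal viscosity, the energy is dissipated, and attraction to a single tide is proved in \cite{CK,CGK}. It is known in geophysical fluid dynamics that the Laplacian form of viscosity need not dissipate the shallow water energy (see \cite{Gent,GRT}). This observation concerns the sign of the instantaneous energy balance, and does not decide the long time behavior. The authors in \cite{PRY} found steady geostrophic flows bifurcating from rest in the presence of quadratic drag, but over a flat bottom and with a negative viscosity put into the equations. Small scale topography is studied by multiple scale expansions in \cite{GE,Ra}. We are not aware of an earlier instability result for \eqref{sys}, or of a stability criterion for it which is independent of the slope.

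Several of our tools are borrowed. The operator $\cT$ of section \ref{sec2} is the Cosserat operator (see \cite{Mi}), and the change of unknown based on it is akin to the effective velocity for compressible flows (see \cite{Ha}). The use of an odd Fourier multiplier in time to gain coercivity goes back to \cite{Ka}. The continuation argument in the proof of Theorem \ref{stable} follows the one for integral quadratic constraints in \cite{MR}, and Lemma \ref{laminate} is an instance of small amplitude homogenization (see \cite{Ta}).

The paper has two further sections. Section \ref{sec2} contains the functional setting and the key estimate for the linearized system (Theorem \ref{linear}). In section \ref{sec3}, we prove stability below the threshold (Theorem \ref{stable}), construct growing modes and steady currents above it (Theorem \ref{unstable}), and deduce \eqref{law} (Theorem \ref{main}).

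\section{Mathematical Formulation}\label{sec2}

The substitution $t'=\sqrt H\,t$, $\xi'=\xi/\sqrt H$ replaces $(h,\alpha,\beta,r)$ by $(h/H,\alpha/\sqrt H,\beta/\sqrt H,r/H^{3/2})$ and divides the forces by $\sqrt H$. It preserves $\alpha/\beta$ and the relief. In all the proofs, we therefore take
\begin{equation*}
H=1,\qquad h=1+\eta,\qquad \varepsilon=\max|\eta|\leq\tfrac12 .
\end{equation*}

\subsection{Functional setting}
We write $\LL^p$, $\HH^1$, $\HH^1_0$ and $\HH^{-1}$ for the usual spaces of vector fields on $\Omega$, complexified when necessary. The norm and inner product of $\mathrm{L}^2(\Omega)$ and $\LL^2$ are $\|\cdot\|$ and $(\cdot,\cdot)$, the latter being linear in the first argument. We put $Q=\Omega\times\R$, and reserve $\|\cdot\|_p$ and $(\cdot,\cdot)_Q$ for the norm of $\mathrm{L}^p(Q)$ and the inner product of $\mathrm{L}^2(Q)$. Functions given for $t\geq0$ are extended by zero. The space $\HH^1_0$ has the inner product
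\begin{equation*}
(\nabla\bu,\nabla\bv)=(\dv\bu,\dv\bv)+(\curl\bu,\curl\bv),\qquad\curl\bu=\partial_1u_2-\partial_2u_1 .
\end{equation*}
It is compactly embedded in $\LL^p$ for $p<\infty$. We denote the Poincar\'e constant by $C_\Omega$, and the inverse of the Dirichlet Laplacian by $\Delta^{-1}$. Let
\begin{equation*}
\VV=\{\bv\in\HH^1_0:\dv\bv=0\},\qquad\Lambda=\min_{\bv\in\VV\setminus\{\mathbf 0\}}\frac{\|\nabla\bv\|^2}{\|\bv\|^2},
\end{equation*}
and let $\VV^\perp$ be the orthogonal complement of $\VV$ in $\HH^1_0$. If $\bv\in\VV$ is extended by zero to $\R^2$, then $J\bv$ is curl free and hence a gradient. Thus $\VV$ and $J\VV$ are orthogonal both in $\LL^2$ and in $\HH^1_0$, and
\begin{equation}\label{VJV}
\|\nabla\bz\|^2\geq\Lambda\|\bz\|^2\quad\text{for all }\bz\in\VV\oplus J\VV .
\end{equation}

We use the following standard facts, in which $1<p<\infty$.
\begin{enumerate}
\item[(F1)] (Chapter I, \cite{Te}.) An element of $\HH^{-1}$ which vanishes on $\VV$ equals $\nabla\pi$ for some $\pi\in\mathrm{L}^2(\Omega)$ of mean zero, and $\|\pi\|\leq C\|\nabla\pi\|_{\HH^{-1}}$.
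\item[(F2)] (Chapter I, \cite{Te}, and \cite{ADN}.) For $k=0,1$, $\bff\in\mathrm{W}^{k,p}$ and $\psi\in\mathrm{W}^{k+1,p}$ of mean zero, the problem $-\Delta\bphi+\nabla\pi=\bff$, $\dv\bphi=\psi$, $\bphi|_{\partial\Omega}=\mathbf0$, $\int_\Omega\pi=0$ has a unique solution in $\mathrm{W}^{k+2,p}\times\mathrm{W}^{k+1,p}$, depending continuously on the data. A second order system with constant coefficients, whose form is coercive on $\HH^1_0$, is an isomorphism from $\mathrm{W}^{2,p}\cap\mathrm{W}^{1,p}_0$ onto $\LL^p$.
\item[(F3)] Let $m:\R\to\mathcal{L}(\LL^p)$ be bounded and piecewise $\mathrm{C}^1$, with finitely many jumps and integrable derivative. Then the Fourier multiplier in time with symbol $m(\omega)$ is bounded on $\mathrm{L}^p(Q)$, with norm at most $C_p(\sup\|m\|+\operatorname{Var}m)$.
\end{enumerate}
To see (F3), write $m(\omega)=m(-\infty)+\int\mathbf 1_{\{\omega>\tau\}}\dd m(\tau)$, and use the theorem of M.~Riesz that indicators of half lines are uniformly bounded multipliers (Chapter IV, \cite{St}). The bound in (F3) does not change under dilations of $\omega$.

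\subsection{Linear operators}
Let $\cT=\Delta^{-1}\nabla\dv$, so that $(\nabla\cT\bu,\nabla\bv)=(\dv\bu,\dv\bv)$. This operator is self-adjoint on $\HH^1_0$, satisfies $0\leq\cT\leq I$, and has kernel $\VV$. If $\by\in\VV^\perp$, then $\Delta\by=\nabla\pi$ by (F1), and $\|\nabla\by\|^2=(\pi,\dv\by)\leq C\|\nabla\by\|\|\dv\by\|$. Hence $\cT$ is invertible on $\VV^\perp$. Let $\Pi$ be the orthogonal projection of $\HH^1_0$ onto $\VV^\perp$, and set
\begin{equation*}
R=I-\Pi,\qquad\Pi_0=\Pi,\qquad\Pi_s=\cT(s+\cT)^{-1}\quad\text{for }\re s\geq0,\ s\neq0 .
\end{equation*}
The operators $\Pi_s$ are contractions of $\HH^1_0$ with range in $\VV^\perp$, and they are norm continuous in $s$. Their transposes with respect to $\int_\Omega\bu\cdot\bv\dd x$ are $\Pi_s^t=\Delta\Pi_s\Delta^{-1}$, and $R^t=\Delta R\Delta^{-1}$. In particular, $\Pi_s^t\bff$ is always a gradient.

\begin{lemma}\label{cosserat}
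Let $1<p<\infty$. The operators $\cT$ and $\Pi_s$ extend boundedly to $\LL^p$, and for $\re s\geq0$,
\begin{equation*}
\|\Pi_s\|_{\mathcal L(\LL^p)}\leq C_p,\qquad\|\Pi_s-\Pi\|_{\mathcal L(\LL^p)}\leq C_p|s|,\qquad\int_\R\|\partial_\tau\Pi_{i\tau}\|_{\mathcal L(\LL^p)}\dd\tau<\infty .
\end{equation*}
Moreover, $R^t$ is bounded on $\HH^1$.
\end{lemma}

\begin{proof}
The transpose $\cT^t=\nabla\dv\Delta^{-1}$ is bounded on $\LL^{p'}$. For $s\neq0$ with $\re s\geq0$, the form $s\|\nabla\bphi\|^2+\|\dv\bphi\|^2$ is coercive after multiplication by $e^{-i(\arg s)/2}$. By (F2), $s+\cT^t=(s\Delta+\nabla\dv)\Delta^{-1}$ is invertible on $\LL^{p'}$. Thus $s\mapsto\Pi_s\in\mathcal L(\LL^p)$ is analytic near every such $s$. By the Neumann series, it is also analytic at infinity.

It remains to consider $s=0$. Let $\cT^\dagger$ be the inverse of $\cT$ on $\VV^\perp$, extended by zero on $\VV$. For smooth real $\bff$, let $(\bphi,\pi)$ solve the Stokes problem in (F2) with data $(\bff,0)$, and let $(\bphi_1,\pi_1)$ solve it with data $(\mathbf0,\pi)$. For $\bu\in\HH^1_0$, we get
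\begin{align*}
(\Pi\bu,\bff)&=(\Pi\bu,\nabla\pi)=(\bu,\nabla\pi),\\
(\cT^\dagger\bu,\bff)&=-(\dv\cT^\dagger\bu,\dv\bphi_1)=-(\nabla\Pi\bu,\nabla\bphi_1)=(\Pi\bu,\nabla\pi_1)=(\bu,\nabla\pi_1).
\end{align*}
So $\Pi$ and $\cT^\dagger$ are bounded on $\LL^p$, and $\Pi_s=(I+s\cT^\dagger)^{-1}\Pi$ is analytic near $s=0$. The three estimates follow. Finally, $R^t\bff=\bff-\nabla\pi$, and (F2) with $k=1$ gives the last assertion.
\end{proof}

For $\omega\in\R$, we set
\begin{equation*}
G_\omega=i\omega+\beta J,\qquad\cE_\omega=\cT-i\omega\Delta^{-1}G_\omega .
\end{equation*}
The equation $\cE_\omega\bz=\mathbf0$ describes inviscid waves of frequency $\omega$ over a flat bottom. The next lemma explains why the Stokes eigenvalue governs all of them, although they need not be divergence free.

\begin{lemma}\label{poincare}
For every $d>0$, there is a constant $C_d$ such that
\begin{equation*}
\|\bz\|^2\leq(\Lambda^{-1}+d)\|\nabla\bz\|^2+C_d\|\cE_\omega\bz\|^2\quad\text{for all }\bz\in\HH^1_0,\ |\omega|\leq1/d .
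\end{equation*}
\end{lemma}

\begin{proof}
Otherwise, compactness gives $\omega\in\R$ and $\bz\in\HH^1_0$ with $\|\bz\|=1$, $(\Lambda^{-1}+d)\|\nabla\bz\|^2\leq1$ and $\nabla\dv\bz=i\omega G_\omega\bz$. If $\omega G_\omega\bz=\mathbf0$, then $\dv\bz$ is a constant of mean zero, so $\bz\in\VV$. If not, $G_\omega\bz$ is a nonzero curl free element of $\HH^1_0$, and so belongs to $J\VV$. Then
$(\beta^2-\omega^2)\bz=(i\omega-\beta J)G_\omega\bz$
is a nonzero element of $\VV\oplus J\VV$. In both cases $\bz\in\VV\oplus J\VV$, which contradicts \eqref{VJV}.
\end{proof}

We also need a mollifier which uses only values inside $\Omega$. Let $\mathbf b\in\mathrm{C}_c^\infty(\R^2;\R^2)$ be equal near $\partial\Omega$ to twice the gradient of the signed distance, taken positive in $\Omega$. Let $\rho_\ell$ be a standard mollifier supported in the disc of radius $\ell$. For small $\ell$, the map $x\mapsto x+\ell\mathbf b(x)$ is a diffeomorphism close to the identity, and sends $\Omega$ to points at distance at least $2\ell$ from $\R^2\setminus\Omega$. Thus $S_\ell\bff(x):=(\rho_\ell*\bff)(x+\ell\mathbf b(x))$ is well defined on $\Omega$, and
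\begin{equation}\label{moll}
\|S_\ell\bff\|_{\LL^p}\leq C\|\bff\|_{\LL^p},\qquad\|\bff-S_\ell\bff\|\leq C\ell\|\bff\|_{\HH^1},\qquad\|S_\ell\Delta\bv\|\leq C\ell^{-1}\|\nabla\bv\| .
\end{equation}
The second estimate follows by extending $\bff$ to $\mathrm{H}^1(\R^2)$, and the third by moving one derivative onto $\rho_\ell$.

\subsection{Nonlinear operator}
For a given field $\bw(x,t)$, we write
\begin{equation*}
\B_\bw(\bu)=\frac rh\big(|\bw+\bu|(\bw+\bu)-|\bw|\bw\big),\qquad\varphi(\bu)=r(|\bw|+|\bu|)|\bu|^2 .
\end{equation*}
For $a,b\in\R^2$, we have $(|a|a-|b|b)\cdot(a-b)\geq\frac12(|a|+|b|)|a-b|^2$ and $\big||a|a-|b|b\big|\leq(|a|+|b|)|a-b|$. Hence $\B_\bw$ is monotone, and pointwise
\begin{equation}\label{fric}
h\B_\bw(\bu)\cdot\bu\geq\tfrac14\varphi(\bu),\qquad h|\B_\bw(\bu)|\leq2r(|\bw|+|\bu|)|\bu| .
\end{equation}
Splitting $\B_\bw(\bu)$ in the proportion $|\bu|:|\bw|$, we obtain
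\begin{equation}\label{split}
\B_\bw=\B^{(1)}+\B^{(2)},\qquad|\B^{(1)}(\bu)|\leq4r|\bu|^2,\qquad|\B^{(2)}(\bu)|\leq4r|\bw||\bu| .
\end{equation}

\subsection{Global existence and uniqueness}
A \emph{weak solution} of \eqref{sys} is a solution in the sense of distributions which, on each bounded time interval, satisfies
\begin{equation*}
\bu\in\mathrm{C}([0,T];\LL^2)\cap\mathrm{L}^2(0,T;\HH^1_0)\cap\mathrm{H}^1(0,T;\HH^{-1}),\qquad\xi\in\mathrm{H}^1(0,T;\mathrm{L}^2(\Omega)).
\end{equation*}
It exists and is unique for square integrable initial data, $\bff,\UU\in\mathrm{L}^2(0,T;\HH^{-1})$ and $\bw^0\in\mathrm{L}^4(0,T;\LL^4)$ (see \cite{MK,Manna} and Theorem 2.5, \cite{Mo}). The mass $\int_\Omega\xi\dd x$ is conserved.

The difference of two solutions satisfies the following system with $\kappa=0$:
\begin{equation}\label{kappa}
\left\{
\begin{aligned}
&\partial_t\bu+\A\bu+\kappa\bu+\B_\bw(\bu)+\nabla\xi=\UU,\qquad\partial_t\xi+\dv(h\bu)=0,\\
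&\bu|_{\partial\Omega}=\mathbf0,\qquad(\bu,\xi)(0)=(\bu_0,\xi_0),\qquad\textstyle\int_\Omega\xi_0\dd x=0 .
\end{aligned}
\right.
\end{equation}
We consider it for $t\geq0$, with $\kappa\geq0$, $\bw$ bounded and
\begin{equation*}
\cD:=\|\bu_0\|^2+\|\xi_0\|^2+\int_0^\infty\|\UU\|^2_{\HH^{-1}}\dd t<\infty .
\end{equation*}
This is \eqref{sys} with $\bw^0=\bw$, $\bff=rh^{-1}|\bw|\bw$ and an additional bounded monotone linear term, which does not affect the existence and uniqueness proof. Let $E=\frac12\int_\Omega(h|\bu|^2+\xi^2)\dd x$ and $\kappa_1=4\alpha M^2$. Testing \eqref{kappa} with $(h\bu,\xi)$, and using \eqref{fric} and Young's inequality, we find
\begin{equation}\label{energy}
E'+\frac\alpha4\|\nabla\bu\|^2+\frac14\int_\Omega\varphi(\bu)\dd x\leq\frac{\kappa_1-\kappa}{2}\|\bu\|^2+C(\Omega,\alpha,M)\|\UU\|^2_{\HH^{-1}} .
\end{equation}

\begin{lemma}\label{decay}
If a solution of \eqref{kappa} has $\bu\in\mathrm{L}^2(Q)$, then $\nabla\bu,\xi\in\mathrm{L}^2(Q)$, $\bu\in\mathrm{L}^4(Q)$, and $E(t)\to0$ as $t\to\infty$.
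\end{lemma}

\begin{proof}
By \eqref{energy}, $E$ is bounded and $\nabla\bu\in\mathrm{L}^2(Q)$. Ladyzhenskaya's inequality $\|\bu\|_{\LL^4}^4\leq C\|\bu\|^2\|\nabla\bu\|^2$ gives $\bu\in\mathrm{L}^4(Q)$, so $\B_\bw(\bu)\in\mathrm{L}^2(Q)$. The average $\widetilde\xi(t)=\int_t^{t+1}\xi\dd t'$ satisfies
\begin{equation*}
\nabla\widetilde\xi(t)=\bu(t)-\bu(t+1)+\int_t^{t+1}\big(\UU-\A\bu-\kappa\bu-\B_\bw(\bu)\big)\dd t' .
\end{equation*}
The right hand side is in $\mathrm{L}^2(0,\infty;\HH^{-1})$, so $\widetilde\xi$ is square integrable by (F1). So is $\xi-\widetilde\xi$, because $\partial_t\xi=-\dv(h\bu)$ is. Thus $E$ is integrable. Since $E'$ is bounded above by an integrable function, $E(t)\to0$.
\end{proof}

\subsection{The linearized system}
We next study the system linearized at rest, on the whole time axis:
\begin{equation}\label{lin}
\partial_t\bu+\A\bu+\nabla\xi=\bg,\qquad\partial_t\xi+\dv(h\bu)=0\qquad\text{in }Q .
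\end{equation}
The following estimate takes the place of \eqref{balance}. Its constants do not depend on $M$.

\begin{theorem}\label{linear}
Let $\vartheta,\delta\in(0,1)$. There are $\alpha_0,c,C_0>0$, depending only on $\Omega,\beta,\vartheta,\delta$, with the following property. Suppose that $\alpha\leq\alpha_0$ and $\varepsilon^2\leq2\vartheta\Lambda\alpha/\beta$. Let $\bu\in\mathrm{L}^2(\R;\HH^1_0)$ and $\xi\in\mathrm{L}^2(Q)$ be a real solution of \eqref{lin}, where $\bg=\bg_1+\bg_2+\bg_3$, all $\bg_j\in\mathrm{L}^2(Q)$, and $\bg_1\in\mathrm{L}^{3/2}(Q)$. Then
\begin{equation}\label{key}
c\alpha\|\bu\|_2^2\leq(\bg,\bu)_Q+\delta\big(\|\bg_1\|_{3/2}\|\bu\|_3+\|\bg_2\|_2\|\bu\|_2\big)+C_0\|\bg_3\|_2^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $d\in(0,1)$ be a small parameter, to be fixed at the end, and take $\alpha$ so small that $\alpha,\varepsilon\leq d$. Constants $C$ depend only on $\Omega$ and $\beta$, and constants $C_d$ also on $d$. Note that $\varepsilon\leq C\sqrt\alpha$. A hat denotes the unitary Fourier transform in time. Since $\partial_t\bu\in\mathrm{L}^2(\R;\HH^{-1})$, we have $\bu\in\mathrm{L}^2(Q)\cap\mathrm{L}^4(Q)$ and $\int|\omega|\|\widehat\bu\|^2\dd\omega<\infty$.

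\medskip\noindent\emph{Step 1: A change of unknown.} With $s=i\alpha\omega$, we define the real fields $\bq,\by,\bz$ by
\begin{equation*}
\bq=\eta\bu,\qquad\widehat\by=\Pi_s\widehat\bq,\qquad\bz=\bu+\by .
\end{equation*}
Lemma \ref{cosserat} and (F3) give $\|\widehat\by(\omega)\|\leq C\varepsilon\|\widehat\bu(\omega)\|$ and $\|\by\|_3\leq C\varepsilon\|\bu\|_3$. We have $(s+\cT)\widehat\bz=s\widehat\bu+\cT(h\widehat\bu)$. Eliminating $\widehat\xi$ from \eqref{lin}, we therefore get, for a.e. $\omega$,
\begin{equation}\label{z1}
G_\omega\widehat\bu-\alpha\Delta\widehat\bz-\frac1{i\omega}\nabla\dv\widehat\bz=\widehat\bg,
\end{equation}
or equivalently
\begin{equation}\label{z2}
(s+\cT)\widehat\bz=i\omega\Delta^{-1}(G_\omega\widehat\bu-\widehat\bg).
\end{equation}
Let us set
\begin{equation*}
X=\|\bg_1\|_{3/2}\|\bu\|_3+\|\bg_2\|_2\|\bu\|_2,\qquad N=\|\bg_3\|_2,\qquad Z^2=\|\nabla\bz\|_2^2+\alpha^{-1}(X+N^2),
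\end{equation*}
so that $\|\bu\|_2\leq C\|\nabla\bz\|_2\leq CZ$. We write $\Err$ for any quantity satisfying
\begin{equation*}
|\Err|\leq\big(C\sqrt d+C_d\alpha^{1/4}\big)\alpha Z^2+C_dN^2 .
\end{equation*}
If a linear operator $\cW$ has norm at most $C_d\sqrt\alpha$ on $\mathrm{L}^{3/2}(Q)$ and on $\mathrm{L}^2(Q)$, then $|(\cW\bg,\bu)_Q|\leq C_d\sqrt\alpha\,(X+NZ)$. By Young's inequality,
\begin{equation}\label{rule}
(\cW\bg,\bu)_Q=\Err .
\end{equation}

\medskip\noindent\emph{Step 2: Regularity in time.} Let $\theta(\omega)=\alpha\omega/(1+\alpha|\omega|)$. We take the inner product of \eqref{z1} with $\widehat\bz$ and multiply the imaginary part by $\theta$. Since $\re(\widehat\bu,\widehat\bz)\geq\frac12\|\widehat\bu\|^2$ and $0\leq\theta/\omega\leq\alpha$, this gives
\begin{equation*}
\tfrac12\theta\omega\|\widehat\bu\|^2\leq\alpha\|\nabla\widehat\bz\|^2+C|\theta|\|\widehat\bu\|^2+\theta\im(\widehat\bg,\widehat\bz).
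\end{equation*}
As $\theta^2\leq\alpha\theta\omega$, we have
\begin{equation*}
C|\theta|\|\widehat\bu\|^2+|\theta|\|\widehat\bg_3\|\|\widehat\bz\|\leq\tfrac14\theta\omega\|\widehat\bu\|^2+C\alpha\big(\|\widehat\bu\|^2+\|\widehat\bg_3\|^2\big).
\end{equation*}
By (F3), $\theta$ is a multiplier on $\mathrm{L}^3(Q)$ uniformly in $\alpha$. So $\bg_1$ and $\bg_2$ contribute at most $CX$ after integration, and
\begin{equation}\label{time}
\int_\R\frac{\omega^2}{1+\alpha|\omega|}\|\widehat\bu\|^2\dd\omega\leq CZ^2 .
\end{equation}

\medskip\noindent\emph{Step 3: The production term.} The matrix $G_\omega$ is skew-Hermitian and $\eta$ is real, so $\re(G_\omega\widehat\bu,\widehat\bu)=\re(G_\omega\widehat\bu,\widehat\bq)=0$. The real part of the inner product used in Step 2 yields
\begin{equation*}
\alpha\|\nabla\bz\|_2^2=(\bg,\bu)_Q+(\bg,\by)_Q-\re\int_\R(G_\omega\widehat\bu,\widehat\by)\dd\omega .
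\end{equation*}
Here $(\bg,\by)_Q=\Err$ by \eqref{rule}. The frequencies $|\omega|>1/\alpha$ contribute at most $C\varepsilon\alpha Z^2$, by \eqref{time}.

A subscript $\flat$ denotes the restriction to the frequencies $|\omega|\leq1/\alpha$. This operation is bounded on $\mathrm{L}^p(Q)$ uniformly in $\alpha$, and commutes with multiplication by $\eta$. We write $G=\partial_t+\beta J$ and $\by_\flat=\bq_\flat-R\bq_\flat+\by'$, where $\widehat{\by'}=(\Pi_s-\Pi)\widehat\bq_\flat$. From \eqref{time} and Lemma \ref{cosserat}, we get
\begin{equation}\label{low}
\|(1+|\omega|)\widehat\bu_\flat\|_2\leq CZ,\qquad\|G\by_\flat\|_2\leq C\varepsilon Z,\qquad\|\by'\|_2\leq C\alpha\varepsilon Z .
\end{equation}
Hence $\alpha\|\nabla\bz\|_2^2=(\bg,\bu)_Q+(R^tG\bu_\flat,\bq_\flat)_Q+\Err$. Let $\bv=R\bu_\flat=R\bz_\flat$, so that $\|\nabla\bv\|_2\leq Z$. Applying $\Delta R$ to \eqref{z2}, we find
\begin{equation}\label{v}
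\alpha\Delta\bv=R^t(G\bu_\flat-\bg_\flat)\in\mathrm{L}^2(Q).
\end{equation}
Using \eqref{rule} again, we arrive at
\begin{equation}\label{prod}
\alpha\|\nabla\bz\|_2^2=(\bg,\bu)_Q+(\alpha\Delta\bv,\bq_\flat)_Q+\Err .
\end{equation}
We split the second term with a function $\chi\in\mathrm{C}_c^\infty(\Omega)$, $0\leq\chi\leq1$, which equals one at distance at least $d$ from $\partial\Omega$.

\medskip\noindent\emph{Step 4: The coastal part.} Let $\bq_c=(1-\chi^2)\bq_\flat$. Since $\bu=\bz-\by$, Poincar\'e's inequality for $\bz$ in the boundary strip of width $d$ gives
\begin{equation*}
\|\bq_c\|_2\leq C\varepsilon(d+\varepsilon)Z\leq C\varepsilon dZ .
\end{equation*}
Also $\|(1+|\omega|)\widehat\bq_c\|_2\leq C\varepsilon Z$, by \eqref{low}. We take $\ell=\sqrt{d\alpha}$, and use \eqref{v} to write
\begin{equation*}
\alpha\Delta\bv=\alpha S_\ell\Delta\bv+(I-S_\ell)R^t\big(G\bz_\flat-G\by_\flat-\bg_\flat\big).
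\end{equation*}
By \eqref{moll} and the boundedness of $R^t$ on $\HH^1$,
\begin{equation*}
\|(I-S_\ell)R^tG_\omega\widehat\bz\|\leq C\ell(1+|\omega|)\|\nabla\widehat\bz\| .
\end{equation*}
We pair the four terms of $\alpha\Delta\bv$ with $\bq_c$. In the second one, the factor $1+|\omega|$ is put on $\widehat\bq_c$, and the last one is covered by \eqref{rule}. The first three are bounded by
\begin{equation*}
C\big(\alpha\ell^{-1}\varepsilon d+\ell\varepsilon+\varepsilon^2d\big)Z^2\leq C\sqrt d\,\alpha Z^2 .
\end{equation*}
Therefore
\begin{equation}\label{coast}
(\alpha\Delta\bv,\bq_c)_Q=\Err .
\end{equation}

\medskip\noindent\emph{Step 5: The interior part.} Let $\zeta=\curl\bu_\flat$. The difference $\zeta-\curl\bv=\curl\Pi\bu_\flat$ is harmonic in $x$, because $\Delta\Pi\bu_\flat$ is a gradient. By interior estimates, this difference and its gradient are bounded in $\mathrm{L}^2(\operatorname{supp}\chi\times\R)$ by $C_d\|\Pi\bu_\flat\|_2\leq C_dZ$. So $\zeta$ is bounded by $C_dZ$ in the same space. Since $\Delta\bv=J\nabla\curl\bv$, it follows that
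\begin{equation}\label{int1}
(\alpha\Delta\bv,\chi^2\bq_\flat)_Q=(J\ba,\chi\bq_\flat)_Q+\Err,\qquad\ba:=\alpha\nabla(\chi\zeta).
\end{equation}

Applying $\Delta\Pi_s$ to \eqref{z2} gives $\nabla\dv\widehat\bz=i\omega\Pi_s^t(G_\omega\widehat\bu-\widehat\bg)$. Hence $\dv\bz_\flat=\partial_t(\pi_1-\pi_2)$, where $\pi_1,\pi_2$ have mean zero in $\Omega$ and
\begin{equation*}
\nabla\widehat\pi_1=\Pi_s^tG_\omega\widehat\bu_\flat,\qquad\nabla\widehat\pi_2=\Pi_s^t\widehat\bg_\flat .
\end{equation*}
By Lemma \ref{cosserat}, (F3) and \eqref{low}, we have $\|\nabla(\chi\pi_1)\|_2\leq C_dZ$, and the map $\bg\mapsto\nabla(\chi\pi_2)$ has norm at most $C_d$ on $\mathrm{L}^{3/2}(Q)$ and $\mathrm{L}^2(Q)$. Since $\dv\bu_\flat=\dv\bz_\flat-\dv(\bq_\flat+\by')$, the curl of \eqref{lin} becomes
\begin{equation*}
\partial_t\zeta-\alpha\Delta\zeta=\beta\dv(\bq_\flat+\by')-\beta\partial_t(\pi_1-\pi_2)+\curl\bg_\flat .
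\end{equation*}
We multiply by $\chi$ and extend by zero to $\R^2\times\R$. With $\cP=\partial_t+\sqrt\alpha-\alpha\Delta$, we obtain
\begin{equation}\label{vort}
\cP(\chi\zeta)=\beta\dv(\chi\bq_\flat)+\dv\mathbf F_1+F_0-\beta\partial_t(\chi\pi_1)+\big[\beta\partial_t(\chi\pi_2)+\chi\curl\bg_\flat\big],
\end{equation}
where
\begin{align*}
\mathbf F_1&=\beta\chi\by'-2\alpha\zeta\nabla\chi,&\|\mathbf F_1\|_2&\leq C_d\alpha Z,\\
F_0&=\sqrt\alpha\,\chi\zeta+\alpha\zeta\Delta\chi-\beta\nabla\chi\cdot(\bq_\flat+\by'),&\|F_0\|_2&\leq C_d\sqrt\alpha\,Z .
\end{align*}
The operators $\partial_t\cP^{-1}$, $\alpha\nabla^2\cP^{-1}$ and $\alpha^{3/4}\nabla\cP^{-1}$ are bounded on $\mathrm{L}^p(\R^3)$, $1<p<\infty$, uniformly in $\alpha$. Indeed, rescaling reduces this to $\alpha=1$, where it follows from the Marcinkiewicz multiplier theorem (Chapter IV, \cite{St}). We apply $\alpha\nabla\cP^{-1}$ to \eqref{vort} and use $\chi\curl\bg_\flat=\curl(\chi\bg_\flat)-J\nabla\chi\cdot\bg_\flat$. This gives
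\begin{equation*}
\ba=\alpha\beta\nabla\cP^{-1}\dv(\chi\bq_\flat)+\ba'+\cW'\bg,\qquad\|\ba'\|_{\mathrm{L}^2(\R^3)}\leq C_d\alpha^{3/4}Z,
\end{equation*}
where $\cW'$ comes from the bracket in \eqref{vort} and has norm at most $C_d$ in $\mathrm{L}^{3/2}$ and $\mathrm{L}^2$. Since $\bq_\flat=\eta\bu_\flat$ and $|\eta|\leq C\sqrt\alpha$, both $\ba'$ and $\cW'\bg$ contribute $\Err$ to \eqref{int1}.

For the remaining term, let $\mathbf p(k,\omega)$ be the unitary space-time Fourier transform of $\chi\bq_\flat$, and let $\mathbf n=k/|k|$. By Plancherel's theorem, its contribution is at most
\begin{equation*}
\beta\iint\frac{\alpha|k|^2}{\big|i\omega+\sqrt\alpha+\alpha|k|^2\big|}\,|\mathbf n\cdot\mathbf p|\,|J\mathbf n\cdot\mathbf p|\dd k\dd\omega\leq\frac\beta2\|\chi\bq_\flat\|_2^2\leq\frac{\beta\varepsilon^2}{2}\|\bu\|_2^2 .
\end{equation*}
Combining this with \eqref{prod}, \eqref{coast} and the hypothesis on $\varepsilon$, we get
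\begin{equation}\label{almost}
\alpha\|\nabla\bz\|_2^2\leq(\bg,\bu)_Q+\vartheta\Lambda\alpha\|\bu\|_2^2+\Err .
\end{equation}

\medskip\noindent\emph{Step 6: Conclusion.} Since $\alpha\leq d$, estimate \eqref{time} gives $\int_{|\omega|>1/d}\|\widehat\bu\|^2\dd\omega\leq Cd^2Z^2$. For $|\omega|\leq1/d$, we use Lemma \ref{poincare}. By \eqref{z2},
\begin{equation*}
\cE_\omega\widehat\bz=-s\widehat\bz-i\omega\Delta^{-1}(G_\omega\widehat\by+\widehat\bg).
\end{equation*}
We substitute this in only one of the two factors of $\|\cE_\omega\widehat\bz\|^2$, and find
\begin{equation*}
\alpha\int_{|\omega|\leq1/d}\|\cE_\omega\widehat\bz\|^2\dd\omega\leq C_d\alpha^{3/2}Z^2+\alpha\bigg|\int_{|\omega|\leq1/d}\big(\omega\Delta^{-1}\widehat\bg,\cE_\omega(I+\Pi_s\eta)\widehat\bu\big)\dd\omega\bigg| .
\end{equation*}
The right hand side is $\Err$, by (F3) and \eqref{rule}. As $\|\widehat\bu\|\leq(1+C\varepsilon)\|\widehat\bz\|$, we conclude that $\Lambda\alpha\|\bu\|_2^2\leq\alpha\|\nabla\bz\|_2^2+\Err$. Now \eqref{almost} yields
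\begin{equation*}
(1-\vartheta)\alpha\|\nabla\bz\|_2^2\leq(\bg,\bu)_Q+\big(C\sqrt d+C_d\alpha^{1/4}\big)\big(\alpha\|\nabla\bz\|_2^2+X+N^2\big)+C_dN^2 .
\end{equation*}
We choose first $d$ and then $\alpha_0$ so that $C\sqrt d+C_d\alpha_0^{1/4}\leq\min\{\delta,(1-\vartheta)/2\}$. Since $\|\bu\|_2\leq C\|\nabla\bz\|_2$, this proves \eqref{key}.
\end{proof}

\section{Stability Problem}\label{sec3}

We now return to the nonlinear system \eqref{sys}, and treat the two sides of the threshold in turn.

\subsection{Global stability below the threshold}
In the next theorem, only the reference tide is subject to a size condition. The other solution and the control may be arbitrarily large.

\begin{theorem}[Stability]\label{stable}
Let $0<\vartheta<1$. There are $\alpha_0,c_0>0$, depending only on $\Omega,\beta,H,\vartheta$, with the following property. Suppose that
\begin{equation*}
0<\alpha\leq\alpha_0,\qquad h\in\mathrm{C}^1(\overline\Omega),\qquad\varepsilon(h)^2\leq\vartheta\,\frac{2\Lambda\alpha}{\beta}.
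\end{equation*}
Let $r\geq0$, $0<T\leq\infty$ and $\UU\in\mathrm{L}^2(0,T;\HH^{-1})$. Let $(\overline\bu,\overline\xi)$ and $(\bu,\xi)$ be weak solutions of \eqref{sys} with the same $\bff$, $\bw^0$ and mass, and with the controls $\mathbf0$ and $\UU$, respectively. If
\begin{equation}\label{moderate}
r|\overline\bu+\bw^0|\leq c_0\quad\text{a.e. in }\Omega\times(0,T),
\end{equation}
then
\begin{equation}\label{uniform}
\begin{aligned}
&\sup_{0\leq t<T}\big(\|\bu-\overline\bu\|^2+\|\xi-\overline\xi\|^2\big)+\int_0^T\|\nabla(\bu-\overline\bu)\|^2\dd t\\
&\qquad\leq C\bigg(\|\bu_0-\overline\bu_0\|^2+\|\xi_0-\overline\xi_0\|^2+\int_0^T\|\UU\|^2_{\HH^{-1}}\dd t\bigg),
\end{aligned}
\end{equation}
where $C$ depends only on $\Omega,\beta,H,\vartheta,\alpha$ and $M$. If $T=\infty$, then $\|\bu(t)-\overline\bu(t)\|+\|\xi(t)-\overline\xi(t)\|\to0$ as $t\to\infty$.
\end{theorem}

We take $\alpha_0,c,C_0$ from Theorem \ref{linear} with $\delta=1/128$, and set $c_0=1/(512C_0)$. The first step is an estimate for those solutions which are already known to be square integrable.

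\begin{lemma}\label{apriori}
Let $\alpha$ and $h$ be as in Theorem \ref{stable}, and let $r|\bw|\leq c_0$ and $0\leq\kappa\leq\kappa_1$. Every solution of \eqref{kappa} with $\bu\in\mathrm{L}^2(Q)$ satisfies $\|\bu\|_2^2\leq C_1\cD$, where $C_1$ depends only on $\Omega,\beta,\vartheta,\alpha$ and $M$.
\end{lemma}

\begin{proof}
Let $(\bu^*,\xi^*)$ solve \eqref{kappa} with the same data, but with $\kappa_1$ in place of $\kappa$. Put $\Phi=\int_Q\varphi(\bu)$ and $\Phi^*=\int_Q\varphi(\bu^*)$. By \eqref{energy}, $\Phi$ is finite and
\begin{equation}\label{star}
\|\bu^*\|_2^2+\Phi^*\leq C\cD .
\end{equation}
Lemma \ref{decay} applies to both solutions. The pair $(\bv,\xi-\xi^*)$, where $\bv=\bu-\bu^*$, vanishes at $t=0$. Its extension by zero therefore satisfies the hypotheses of Theorem \ref{linear}, with
\begin{equation*}
\bg_1=\B^{(1)}(\bu^*)-\B^{(1)}(\bu),\qquad\bg_2=-\kappa\bv+(\kappa_1-\kappa)\bu^*,\qquad\bg_3=\B^{(2)}(\bu^*)-\B^{(2)}(\bu).
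\end{equation*}
Using \eqref{fric}, \eqref{split} and Young's inequality, we obtain
\begin{gather*}
(\bg_1+\bg_3,\bv)_Q\leq-\tfrac16\Phi+(\B_\bw(\bu),\bu^*)_Q+(\B_\bw(\bu^*),\bu)_Q\leq-\tfrac18\Phi+C\Phi^*,\\
\|\bg_1\|_{3/2}\|\bv\|_3\leq8(\Phi+\Phi^*),\qquad\|\bg_3\|_2^2\leq32c_0(\Phi+\Phi^*),\\
(\bg_2,\bv)_Q+\delta\|\bg_2\|_2\|\bv\|_2\leq2\kappa_1\|\bu^*\|_2\|\bv\|_2 .
\end{gather*}
Since $8\delta+32c_0C_0=\frac18$, the terms containing $\Phi$ cancel in \eqref{key}. We are left with $c\alpha\|\bv\|_2^2\leq C\Phi^*+2\kappa_1\|\bu^*\|_2\|\bv\|_2$, and \eqref{star} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
Let $\bw=\overline\bu+\bw^0$ if $r>0$, and $\bw=\mathbf0$ if $r=0$. We extend $\bw$ and $\UU$ by zero for $t>T$. On $(0,T)$, the difference of the two solutions solves \eqref{kappa} with $\kappa=0$. In the rest of the proof, $\bu$ denotes a solution of \eqref{kappa}.

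We call $\kappa\in[0,\kappa_1]$ \emph{good} if $\bu\in\mathrm{L}^2(Q)$ for all data with $\cD<\infty$. By \eqref{energy}, $\kappa_1$ is good. Suppose that $\kappa$ is good, $0\leq\kappa'\leq\kappa$ and $4C_1C_\Omega^2(\kappa-\kappa')^2\leq1$. Let $\bu$ be a solution for $\kappa'$, and let $T'<\infty$. By uniqueness, $\bu$ agrees on $[0,T']$ with the solution for $\kappa$ whose control is $\UU+(\kappa-\kappa')\mathbf 1_{[0,T']}\bu$. Lemma \ref{apriori} applies to the latter, and gives
\begin{equation*}
\int_0^{T'}\|\bu\|^2\dd t\leq2C_1\cD+\frac12\int_0^{T'}\|\bu\|^2\dd t .
\end{equation*}
As $T'$ is arbitrary, $\kappa'$ is good. The permitted step $\kappa-\kappa'$ does not depend on $\kappa$, so we reach $\kappa=0$ in finitely many steps. Lemma \ref{apriori} and \eqref{energy} now give \eqref{uniform}, and Lemma \ref{decay} gives the convergence.
\end{proof}

\subsection{Self-sustained currents above the threshold}
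The constant $2\Lambda$ in Theorem \ref{stable} cannot be increased, even for the sea at rest. All spaces in this subsection are real.

\begin{theorem}[Instability]\label{unstable}
Let $\vartheta>1$. There are $\alpha_1,M_0>0$, depending only on $\Omega,\beta,H,\vartheta$, such that for each $0<\alpha\leq\alpha_1$ there is a depth $h\in\mathrm{C}^\infty(\overline\Omega)$, equal to $H$ near $\partial\Omega$, with
\begin{equation*}
\varepsilon(h)^2\leq\vartheta\,\frac{2\Lambda\alpha}{\beta},\qquad\max|\nabla h|\leq M_0,
\end{equation*}
and with the following properties.
\begin{enumerate}
\item[(i)] The system \eqref{lin} with $\bg=\mathbf0$ has a solution $e^{\sigma t}(\bu(x),\xi(x))$, where $\sigma>0$, $\bu\in\HH^1_0\setminus\{\mathbf0\}$ and $\xi\in\mathrm{L}^2(\Omega)$.
\item[(ii)] For every $r>0$, the unforced system \eqref{sys} has a time independent weak solution with $\bu\neq\mathbf0$.
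\end{enumerate}
\end{theorem}

We prepare the proof with two lemmas. The first one describes the effect of fine ridges, and the second one selects their directions. We write $\|\cdot\|_*$ for the norm of $\mathcal L(\HH^1_0;\HH^{-1})$, and identify functions with multiplication operators. A \emph{ridge field} is a measurable field on $\Omega$ of nonnegative symmetric $2\times2$ matrices of trace one.

\begin{lemma}\label{laminate}
Let $\cN$ be a ridge field and $\delta>0$. There are $\eta_n\in\mathrm{C}_c^\infty(\Omega)$, $n\geq1$, and a constant $C_\delta$ such that
\begin{equation*}
|\eta_n|\leq1,\qquad|\nabla\eta_n|\leq C_\delta n,\qquad\|\eta_n\|_*\leq\frac{C_\delta}{n},\qquad\limsup_{n\to\infty}\|\eta_n\Pi\eta_n-\cN\|_*\leq\delta .
\end{equation*}
\end{lemma}

\begin{proof}
The embeddings $\HH^1_0\subset\LL^2\subset\HH^{-1}$ are compact. So a bounded sequence of operators on $\LL^2$ which converges in the weak operator topology also converges in $\|\cdot\|_*$.

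Consider the squares of a fine grid which lie in $\Omega$. On each of them, the mean of $\cN$ has the form $t\,\be\otimes\be+(1-t)J\be\otimes J\be$, with $|\be|=1$ and $0\leq t\leq1$. We cut the square into two rectangles with area fractions $t$ and $1-t$, and assign to them the matrices $\be\otimes\be$ and $J\be\otimes J\be$. The resulting fields converge weakly-$*$ to $\cN$ as the mesh tends to zero. Smoothing the indicators of the rectangles, we obtain a finite sum
\begin{equation*}
\cN'=\sum_ja_j^2\,\be_j\otimes\be_j,\qquad\|\cN'-\cN\|_*\leq\delta/2,
\end{equation*}
where the $\be_j$ are constant unit vectors and the $a_j\in\mathrm{C}_c^\infty(\Omega;[0,1])$ have disjoint supports.

Let $F$ be a smooth periodic function with $|F'|\leq1$, for which the mean $m$ of $(F')^2$ satisfies $(1-m)\|\cN'\|_*\leq\delta/2$. We set $\eta_n(x)=\sum_ja_j(x)F'(n\be_j\cdot x)$. The first two estimates are clear. One integration by parts gives $|(\eta_n\bz,\bphi)|\leq Cn^{-1}\|\bz\cdot\bphi\|_{\mathrm{W}^{1,1}}$, which implies the third. For smooth $\bz$, with $F_j=F(n\be_j\cdot x)$, we have uniformly in $\Omega$
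\begin{equation*}
\eta_n\bz=\frac1n\nabla\sum_ja_jF_j\,(\be_j\cdot\bz)+\frac1nJ\nabla\sum_ja_jF_j\,(J\be_j\cdot\bz)+O(1/n).
\end{equation*}
The first term belongs to $J\VV\subset\VV^\perp$, and the second to $\VV$. Since $\Pi$ is bounded on $\LL^2$,
\begin{equation*}
\eta_n\Pi\eta_n\bz=\sum_ja_j^2F'(n\be_j\cdot x)^2(\be_j\cdot\bz)\be_j+O_{\LL^2}(1/n)\rightharpoonup m\cN'\bz .
\end{equation*}
Thus $\eta_n\Pi\eta_n\to m\cN'$ in $\|\cdot\|_*$, which gives the last estimate.
\end{proof}

\begin{lemma}\label{direction}
Let $\vartheta>1$. There are a ridge field $\cN$ and a number $0<\nu<2\vartheta\Lambda$ such that the operator $\cK$ on $\VV$ defined by
\begin{equation*}
(\nabla\cK\bz,\nabla\bphi)=\nu(\cN\bz,J\bphi),\qquad\bz,\bphi\in\VV,
\end{equation*}
is compact and self-adjoint, has one simple eigenvalue greater than $1$, and has all its other eigenvalues less than $1$.
\end{lemma}

\begin{proof}
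Let $\bv_1$ be a first Stokes eigenfunction. We put $\be=(\bv_1+J\bv_1)/(\sqrt2|\bv_1|)$ where $\bv_1\neq\mathbf0$, and $\be=(1,0)$ elsewhere. For $\tau\in\mathrm{C}(\overline\Omega)$, let
\begin{equation*}
\cN_\tau=\tfrac12(1+\tau)\,\be\otimes\be+\tfrac12(1-\tau)\,J\be\otimes J\be .
\end{equation*}
This is a ridge field when $|\tau|\leq1$. For $\bz,\bphi\in\VV$, we have $(\bz,J\bphi)=0$, and hence
\begin{equation*}
b_\tau(\bz,\bphi):=(\cN_\tau\bz,J\bphi)=\frac12\int_\Omega\tau\big[(\be\cdot\bz)(\be\cdot J\bphi)+(\be\cdot J\bz)(\be\cdot\bphi)\big]\dd x .
\end{equation*}
This form is symmetric, compact on $\VV$, and linear in $\tau$. So the function
\begin{equation*}
m(\tau)=\sup\{b_\tau(\bz,\bz):\bz\in\VV,\ \|\nabla\bz\|=1\}
\end{equation*}
is convex and continuous. From $b_1(\bv_1,\bv_1)=\frac12\|\bv_1\|^2$, we get $m(1)\geq1/(2\Lambda)$. By Mazur's theorem, a continuous convex function on a separable Banach space is Gateaux differentiable on a dense set (Theorem 1.20, \cite{Ph}). We choose a point of differentiability $\tau$ with $|\tau|<1$ and $m(\tau)>1/(2\vartheta\Lambda)$.

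We claim that the largest eigenvalue $m(\tau)$ of $b_\tau$ is simple. Each normalized eigenvector $\bz$ for this eigenvalue satisfies $m(\tau+\tau')\geq m(\tau)+b_{\tau'}(\bz,\bz)$ for all $\tau'$. So $\tau'\mapsto b_{\tau'}(\bz,\bz)$ is the derivative of $m$ at $\tau$, and the function $\rho=(\be\cdot\bz)(\be\cdot J\bz)$ is the same for all such $\bz$. Suppose that $\bz_1,\bz_2$ are two orthonormal eigenvectors, and write $\bz_c=c_1\bz_1+c_2\bz_2$. Applying the last observation to $\bz_1$, $\bz_2$ and $(\bz_1+\bz_2)/\sqrt2$, we see that, for a.e. $x$,
\begin{equation*}
(\be\cdot\bz_c)(x)\,(\be\cdot J\bz_c)(x)=\rho(x)|c|^2\quad\text{for all }c\in\R^2 .
\end{equation*}
The first factor is linear in $c$, so it vanishes for some $c\neq0$. Hence $\rho=0$ a.e., which contradicts $\int_\Omega\tau\rho\dd x=m(\tau)>0$. It remains to take $\cN=\cN_\tau$ and $\nu$ slightly larger than $1/m(\tau)$.
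\end{proof}

For a compact linear operator $K$ with $I-K$ invertible, let $\operatorname{ind}K$ be the Leray--Schauder index of $I-K$ at zero. It equals $(-1)^j$, where $j$ is the total algebraic multiplicity of the eigenvalues in $(1,\infty)$. It is constant along norm continuous paths on which $I-K$ is invertible, and is unchanged by restriction to a closed subspace containing the range of $K$ (Chapter 2, \cite{De}).

\begin{proof}[Proof of Theorem \ref{unstable}]
\emph{Step 1: The bottom.} We take $\cN,\nu,\cK$ from Lemma \ref{direction}, and $\eta_n$ from Lemma \ref{laminate}. With a small $\delta$ and a large $L$ to be chosen, we set
\begin{equation*}
\epsilon=\sqrt{\nu\alpha/\beta},\qquad n=\lceil L/\epsilon\rceil,\qquad\eta=\epsilon\eta_n,\qquad h=1+\eta .
\end{equation*}
For small $\alpha$, this depth satisfies the required bounds, with $M_0=C_\delta(L+1)$.

Let $s\geq0$ and $0\leq t\leq1$. By Lemma \ref{cosserat}, $I+t\Pi_s\eta$ is $O(\epsilon)$-close to the identity on $\LL^2$ and $\LL^3$. It is also invertible on $\HH^1_0$. Indeed, $\bz=\bu+t\Pi_s\eta\bu$ implies $\|\bu\|\leq2\|\bz\|$ and $\|\nabla\bu\|\leq\|\nabla\bz\|+\epsilon\|\nabla\bu\|+M_0\|\bu\|$, so that the method of continuity in $t$ applies. We may thus define, for $\sigma\geq0$,
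\begin{equation*}
K_{\sigma,t}=\alpha^{-1}(I-\Pi_{\alpha\sigma})\Delta^{-1}(\sigma+\beta J)(I+t\Pi_{\alpha\sigma}\eta)^{-1}.
\end{equation*}
These operators are compact on $\HH^1_0$ and norm continuous in $(\sigma,t)$. The range of $K_{0,1}$ lies in $\VV$.

\medskip\noindent\emph{Step 2: The index at $\sigma=0$.} Let $\bz,\bphi\in\VV$ and $\bu=(I+\Pi\eta)^{-1}\bz$. Then
\begin{equation}\label{flux}
h\bu=\bz+R\eta\bu\in\VV,
\end{equation}
so $(h\bu,J\bphi)=0$. Using $\bu=\bz-\Pi\eta\bz+(\Pi\eta)^2\bu$, we find
\begin{align*}
(\nabla K_{0,1}\bz,\nabla\bphi)&=\frac\beta\alpha(\bu,J\bphi)=-\frac\beta\alpha(\eta\bu,J\bphi)\\
&=\nu\Big[-\frac1\epsilon(\eta_n\bz,J\bphi)+(\eta_n\Pi\eta_n\bz,J\bphi)+O\big(\epsilon\|\bz\|\|\bphi\|\big)\Big].
\end{align*}
Lemma \ref{laminate} now gives
\begin{equation*}
\limsup_{\alpha\to0}\big\|K_{0,1}|_\VV-\cK\big\|_{\mathcal L(\VV)}\leq\nu(C_\delta/L+\delta).
\end{equation*}
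We choose $\delta$, then $L$, and then $\alpha_1$, so that this norm is less than $\|(I-\cK)^{-1}\|^{-1}$ for $\alpha\leq\alpha_1$. Then $I-K_{0,1}$ is invertible, and
\begin{equation}\label{index}
\operatorname{ind}K_{0,1}=\operatorname{ind}\big(K_{0,1}|_\VV\big)=\operatorname{ind}\cK=-1 .
\end{equation}

\medskip\noindent\emph{Step 3: Proof of {\rm(i)}.} Suppose that $\sigma>0$ and $\bz=K_{\sigma,t}\bz\neq\mathbf0$. Let $s=\alpha\sigma$ and $\bu=(I+t\Pi_s\eta)^{-1}\bz$. Since $I-\Pi_s=s(s+\cT)^{-1}$, we have
\begin{equation*}
s\bu+\cT\big((1+t\eta)\bu\big)=(s+\cT)\bz=\sigma\Delta^{-1}(\sigma+\beta J)\bu .
\end{equation*}
With $\xi=-\sigma^{-1}\dv((1+t\eta)\bu)$, this says that $(\bu,\xi)$ is a mode of growth rate $\sigma$ for the depth $1+t\eta$. By \eqref{energy} with $r=\kappa=0$ and $\UU=\mathbf0$, such a mode has $\sigma\leq4\alpha M_0^2$. We fix $\sigma_1>4\alpha M_0^2$, and conclude that $\operatorname{ind}K_{\sigma_1,1}=\operatorname{ind}K_{\sigma_1,0}$.

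The operator $K_{\sigma_1,0}$ has no positive eigenvalue. In fact, if $K_{\sigma_1,0}\bz=\gamma\bz$, then applying $\alpha\sigma_1+\cT$ and taking the $\HH^1_0$ inner product with $\bz$ gives
\begin{equation*}
\gamma\big(\alpha\sigma_1\|\nabla\bz\|^2+\|\dv\bz\|^2\big)=-\sigma_1^2\|\bz\|^2 .
\end{equation*}
Hence $\operatorname{ind}K_{\sigma_1,1}=1$. In view of \eqref{index}, $I-K_{\sigma,1}$ has a nontrivial kernel for some $\sigma\in(0,\sigma_1)$. This proves (i).

\medskip\noindent\emph{Step 4: Proof of {\rm(ii)}.} Let $r>0$ and $\B(\bu)=rh^{-1}|\bu|\bu$. For $\bz\in\VV$, we put $\bu=(I+\Pi\eta)^{-1}\bz$ and define $\Psi(\bz)\in\VV$ by
\begin{equation*}
(\nabla\Psi(\bz),\nabla\bphi)=(\nabla\bz,\nabla\bphi)+\alpha^{-1}(\beta J\bu+\B(\bu),\bphi),\qquad\bphi\in\VV .
\end{equation*}
The map $\Psi$ is a compact perturbation of the identity, and its derivative at zero is $I-K_{0,1}|_\VV$. By \eqref{index}, the origin is an isolated zero of index $-1$.

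On the other hand, $\|\bz-\bu\|_{\LL^3}\leq C\epsilon\|\bu\|_{\LL^3}$. After decreasing $\alpha_1$ independently of $r$, we get $(\B(\bu),\bz)\geq\frac r2\|\bu\|^3_{\LL^3}$. Also $|\beta(J\bu,\bz)|\leq C\|\bu\|^2_{\LL^3}$. Therefore
\begin{equation*}
(\nabla\Psi(\bz),\nabla\bz)\geq\|\nabla\bz\|^2-\frac{C}{\alpha r^2},
\end{equation*}
and $\Psi$ has degree $1$ on large balls. So $\Psi(\bz)=\mathbf0$ for some $\bz\neq\mathbf0$. The corresponding $\bu$ is nonzero, and $\dv(h\bu)=0$ by \eqref{flux}. Since $\bz-\bu\in\VV^\perp$, the functional $\A\bu+\B(\bu)$ vanishes on $\VV$. By (F1), it equals $-\nabla\xi$ for some $\xi\in\mathrm{L}^2(\Omega)$, and $(\bu,\xi)$ is the required steady solution.
\end{proof}

\subsection{The critical relief}
We can now answer the question raised in section \ref{sec1}.

\begin{theorem}\label{main}
Let $\Omega\subset\R^2$ be a bounded connected open set with smooth boundary, and let $\beta>0$, $H>0$ and $r\geq0$ be fixed. Then the critical relief \eqref{crit} satisfies
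\begin{equation*}
\lim_{\alpha\to0}\frac{\varepsilon_*(\alpha)}{\sqrt\alpha}=\sqrt{\frac{2\Lambda}{\beta}} .
\end{equation*}
\end{theorem}

\begin{proof}
Given an unforced solution, we apply Theorem \ref{stable} with $\overline\bu=\mathbf0$ and with $\overline\xi$ equal to the mean of $\xi_0$. Condition \eqref{moderate} holds trivially. Thus $\varepsilon_*(\alpha)^2\geq2\vartheta\Lambda\alpha/\beta$ for each $\vartheta<1$ and all small $\alpha$. For each $\vartheta>1$ and all small $\alpha$, the reverse inequality follows from Theorem \ref{unstable}, part (i) when $r=0$ and part (ii) when $r>0$.
\end{proof}

\begin{remark}
(1). For a disc of radius $a$, we have $\Lambda=j_{1,1}^2/a^2$, where $j_{1,1}$ is the first positive zero of the Bessel function of order one. The critical relief is then asymptotic to $\sqrt2\,j_{1,1}\approx5.42$ times the square root of the horizontal Ekman number $\alpha/(\beta a^2)$.

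\smallskip
(2). Under the hypotheses of Theorem \ref{stable}, estimate \eqref{uniform} is the Lipschitz estimate for the control to state map used in section 3 of \cite{Mo}, with its exponential factor replaced by a constant independent of $T$. For the bottoms of Theorem \ref{unstable}, the exponential growth allowed by the estimates for the linearized system in \cite{Mo} does occur.

\smallskip
(3). Let $\alpha$ and $h$ be as in Theorem \ref{stable}, and let $\bff$ and $\bw^0$ be periodic in time with a common period. If a solution with this period satisfies \eqref{moderate}, then it is the only one with its mass, and it attracts every solution with that mass.

\smallskip
(4). If $MC_\Omega<\min h$, then \eqref{balance} excludes growing modes and steady currents for every $\alpha$. So the slopes in Theorem \ref{unstable} cannot tend to zero. Since they are bounded, these depths converge to $H$ in $\mathrm{C}^{0,\gamma}(\overline\Omega)$ for every $\gamma<1$, but not in $\mathrm{C}^1(\overline\Omega)$.

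\smallskip
(5). The energy of the steady currents comes from the right hand side of \eqref{balance}. This term disappears if $\Delta\bu$ is replaced by $h^{-1}\dv(h\nabla\bu)$. Thus \eqref{law} marks a limit on the physical validity of the model \eqref{sys}. It does not assert that every bottom with a larger relief is unstable.
\end{remark}

\end{document}
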